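# Critical Values of Linear Forms on Polyhedral Cones: A Short Proof of Seeger's Bound

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonzero polyhedral cone in a Euclidean vector space, and consider the minimization of a linear form over the unit vectors of $K$. Seeger proved that the number of critical values is at most the number of nonzero faces of $K$, a face that is a linear subspace being counted twice. We give a short proof, based on the observation that a negative critical value is the global minimum, whereas a nonnegative one is the maximum over a face. As a by-product, we show that in each dimension $n\geq 4$ there is a simplicial cone for which the bound is not attained. This answers a question of Seeger.

*Keywords:* Linear form, polyhedral cone, face, critical value, complementarity problem.

*2020 Mathematics Subject Classification:* 52A20, 90C26, 90C33.

## 1. Introduction

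A cone-sphere intersection is a set of the form $K\cap S_E$, where $S_E$ is the unit sphere of a Euclidean vector space $E$ and $K\subseteq E$ is a nonzero closed convex cone. Given $y\in E$, consider the nonconvex problem

$$\min\{\langle y,x\rangle : x\in K\cap S_E\}. \tag{1}$$

As in Seeger [8, Section 2], a *critical point* of (1) is a vector $x\in K\cap S_E$ such that $y-\langle y,x\rangle x$ lies in the dual cone $K^*$. In other words, the number $\sigma=\langle y,x\rangle$ satisfies

$$\langle y,u\rangle\ \geq\ \sigma\langle x,u\rangle\quad\text{for all } u\in K. \tag{2}$$

Such a $\sigma$ is a *critical value* of (1). The set of critical values is denoted by $\mathrm{LCV}(y,K)$, and the *critical-value capacity* of $K$ is

$$\mathfrak a(K)=\sup_{y\in E}\operatorname{card}[\mathrm{LCV}(y,K)].$$

A *face* of $K$ is a closed convex cone $F\subseteq K$ such that $u,v\in K$ and $u+v\in F$ imply $u,v\in F$. Let $\mathfrak n(K)$ be the number of nonzero faces. We write $\mathfrak n(K)=\mathfrak n_{\rm reg}(K)+\mathfrak n_{\rm deg}(K)$, where $\mathfrak n_{\rm deg}(K)$ counts the nonzero faces that are linear subspaces. The cone $K$ is *pointed* if the subspace $K\cap(-K)$ is zero. This subspace is always a face, because $u,v\in K$ and $u+v\in -K$ give $-u=v-(u+v)\in K$. Hence $\mathfrak n_{\rm deg}(K)\geq 1$ whenever $K$ is not pointed.

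The main theorem of [8], namely Theorem 2.9, asserts that

$$\mathfrak a(K)\ \leq\ \mathfrak n_{\rm reg}(K)+2\,\mathfrak n_{\rm deg}(K) \tag{3}$$

when $K$ is polyhedral. Section 2 contains a complete proof of (3). Section 3, which that proof does not need, discusses the case of equality.

### 1.1. On the original proof and related work

The only earlier proof of (3) that we know is the one in [8]. It attaches to each critical point the face $F$ containing it in its relative interior. It then shows that the critical value is, up to sign, the norm of the projection of $y$ onto $\operatorname{span}F$. This takes a reduction in three steps [8, Proposition 2.8], the last of which borrows an argument from Seeger and Torki [9, Theorem 3.4]. A further argument shows that both signs can occur only if $F$ is a subspace.

We keep Seeger's idea of charging critical values to faces, but we identify each value as a minimum or a maximum, directly from (2). Since a set has only one maximum, there is no sign ambiguity to resolve. Relative interiors, projections and the three-step reduction all disappear.

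The part of our argument concerning negative values is essentially known. If $\sigma<0$, then Moreau's decomposition theorem [5] identifies $-\sigma x$ with the projection of $-y$ onto $K$. The link between that projection and the global solution of (1) appears in Ferreira et al. [4, Proposition 8] and Bauschke et al. [2, Theorem 8.1]; see also Barbarino et al. [1, Section 3.3]. In another direction, Nishijima [6] proves uniform finiteness of cone-constrained singular values for cones definable in a common o-minimal structure, without a count in terms of faces. None of these results is used below.

## 2. Critical values as extremal values

Fix $y\in E$. For a nonzero face $F$ of $K$, let

$$M(F)=\max\{\langle y,u\rangle : u\in F\cap S_E\}.$$

The next proposition does not require polyhedrality.

**Proposition 2.1.** *Let $K$ be a nonzero closed convex cone and let $x$ be a critical point of (1) with value $\sigma$. Then the set $F_x$ of those $u\in K$ for which (2) is an equality is a face containing $x$. Moreover:*

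(a) *If $\sigma<0$, then $\sigma$ is the minimum value of (1).*

(b) *If $\sigma\geq 0$, then $\sigma=M(F_x)$.*

**Proof.** The linear form $\langle y-\sigma x,\cdot\rangle$ is nonnegative on $K$ and vanishes at $x$, so its zero set $F_x$ in $K$ is a face containing $x$. Every unit vector $u$ satisfies $\langle x,u\rangle\leq 1$. Therefore

$$\begin{aligned}
\sigma<0\quad&\Longrightarrow\quad \langle y,u\rangle\geq\sigma\langle x,u\rangle\geq\sigma &&\text{for all } u\in K\cap S_E,\\
\sigma\geq 0\quad&\Longrightarrow\quad \langle y,u\rangle=\sigma\langle x,u\rangle\leq\sigma &&\text{for all } u\in F_x\cap S_E.
\end{aligned}$$

In both cases the bound is attained at $u=x$. $\square$

### 2.1. The count for a polyhedral cone

We use one textbook fact: a nonzero pointed polyhedral cone is generated by its extreme rays, that is, by its one-dimensional faces; cf. Rockafellar [7, Corollary 18.5.2].

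**Theorem 2.2** (Seeger). *Let $K$ be a nonzero polyhedral cone in $E$. Then $\mathfrak a(K)\leq\mathfrak n_{\rm reg}(K)+2\,\mathfrak n_{\rm deg}(K)$.*

**Proof.** The right-hand side equals $\mathfrak n(K)+\mathfrak n_{\rm deg}(K)$. Fix $y\in E$. By Proposition 2.1, there are at most one negative and at most $\mathfrak n(K)$ nonnegative critical values. This suffices unless $K$ is pointed and a negative critical value exists. In that case $\langle y,\cdot\rangle$ is negative somewhere on $K$, hence on some extreme ray $R$. Since $M(R)<0$, Proposition 2.1(b) leaves at most $\mathfrak n(K)-1$ nonnegative critical values, and the total is at most $\mathfrak n(K)$. $\square$

**Remark 2.3.** Even the fact about extreme rays can be avoided. Let $x,x'$ be critical points with values $\sigma<0\leq\sigma'$. If $F_x=F_{x'}$, then $\sigma'=\sigma\langle x,x'\rangle$ and $\sigma=\sigma'\langle x,x'\rangle$. Subtracting gives $\langle x,x'\rangle=-1$, so $x'=-x$, which is impossible in a pointed cone. Thus $F_x$ can replace $R$ as the face that supplies no nonnegative critical value.

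## 3. The case of equality

Equality holds in (3) for an orthant [8, Proposition 2.10]. A variant of that construction shows that the coefficient $2$ in (3) cannot be lowered.

**Example 3.1.** Let $K=\mathbb R\times\mathbb R^q_+$ with $q\geq1$, so that $\mathfrak n_{\rm reg}(K)=2^q-1$ and $\mathfrak n_{\rm deg}(K)=1$. Take $y=(y_0,\dots,y_q)$ with $y_j=2^{j/2}$. For a set $J\subseteq\{0,\dots,q\}$ containing $0$, let $y_J$ be obtained from $y$ by setting the coordinates outside $J$ to zero. Since $y-y_J$ lies in $K^*=\{0\}\times\mathbb R^q_+$, the vector $y_J/\|y_J\|$ is critical, with value $(\sum_{j\in J}2^j)^{1/2}$. These $2^q$ positive values are distinct. The vector $(-1,0,\dots,0)$ is also critical, with value $-1$. Hence $\mathfrak a(K)=2^q+1$, and (3) is an equality.

A *simplicial cone* is a cone generated by a basis of $E$. It is pointed and has $2^n-1$ nonzero faces, where $n=\dim E$. After [8, Proposition 2.10], Seeger leaves open whether every simplicial cone has capacity $2^n-1$. The answer is negative for $n\geq4$. The obstruction is that the generators cannot all be critical with distinct values. Similar questions arise for static equilibria of polyhedra; cf. Domokos et al. [3].

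**Proposition 3.2.** *Let $n=\dim E\geq4$. Then there is a simplicial cone $K\subseteq E$ with $\mathfrak a(K)<2^n-1$.*

**Proof.** The matrix

$$G=\frac1{10}\begin{pmatrix}10&9&3&0\\ 9&10&5&3\\ 3&5&10&9\\ 0&3&9&10\end{pmatrix}$$

is positive definite, the leading principal minors of $10G$ being $10$, $19$, $120$ and $84$. Choose a basis $g_1,\dots,g_n$ of $E$ with Gram matrix $\operatorname{diag}(G,I_{n-4})$, and let $K$ be the cone it generates. The $g_i$ are unit vectors with nonnegative inner products, so $K\subseteq K^*$. Suppose that some $y$ has $2^n-1$ critical values.

*Step 1.* Call a face *active* if it equals $F_x$ for a critical point $x$ with nonnegative value. By Proposition 2.1, the nonnegative critical values are the numbers $M(F)$ with $F$ active, so at most one nonzero face is inactive. If there is an inactive one, then a negative critical value exists, and the proof of Theorem 2.2 shows that the inactive face is a ray. Thus $K$ itself is active.

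This means that $y-\sigma x$ is orthogonal to $K$ for some $x\in K$ and $\sigma\geq0$. Since $K$ spans $E$, we get $y=\sigma x\in K\subseteq K^*$, and no critical value is negative. It follows that all nonzero faces are active and that the numbers $M(F)$ are pairwise distinct. Applied to the rays $\mathbb R_+g_i$, this shows that each $g_i$ is a critical point and that the numbers $\langle y,g_i\rangle$ are distinct.

*Step 2.* Write (2) for $(x,u)=(g_2,g_1)$ and for $(x,u)=(g_3,g_4)$, and add. We obtain $\langle y,w\rangle\geq0$ for

$$w=g_1+g_4-\tfrac9{10}(g_2+g_3).$$

On the other hand, $y=\sum_i\alpha_ig_i$ with all $\alpha_i\geq0$, and the Gram matrix gives

$$\langle y,w\rangle=-\tfrac{8}{100}(\alpha_1+\alpha_4)-\tfrac{15}{100}(\alpha_2+\alpha_3).$$

Hence $\alpha_1=\dots=\alpha_4=0$. But then $\langle y,g_1\rangle=\langle y,g_2\rangle=0$, contradicting Step 1. Together with Theorem 2.2, this yields $\mathfrak a(K)\leq 2^n-2$. $\square$
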